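# Sign Flips from a Second Moment: A Short Proof of the Token Shift Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Centering can reverse the sign of the dot product of two tokens. Huang, Kümmerle and Zhang proved that, for independent Gaussian tokens satisfying a mean-variance condition, this happens with probability at least 40%. Their proof uses Orlicz norms and Bernstein's inequality. We give a proof of a few lines from one reflection and one variance computation. Under the same hypothesis it gives 46%. The argument also covers symmetric non-Gaussian tokens and removes a dimension restriction from the original corollary for LayerNorm.

## 1 Introduction

Transformers represent a sequence by token vectors in $\mathbb R^D$ and compare tokens through dot products [1]:

$$
\operatorname{Attention}(\mathbf Q,\mathbf K,\mathbf V)=\operatorname{softmax}\left(\frac{\mathbf Q\mathbf K^\top}{\sqrt D}\right)\mathbf V .
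$$

Layer normalization (LayerNorm, [2]) subtracts a mean from each token and divides by a standard deviation. The subtraction changes the token's direction, so a positive dot product may become negative. Huang, Kümmerle and Zhang [3] call this effect *token shift*. They quantify it in their Theorem 2.1, the main theoretical motivation for their centering-free method UnitNorm.

The only earlier proof of that theorem known to us is the one in [3], most of which is devoted to an exponential tail bound. We observe that the hypothesis already places the mean of the dot product at least five standard deviations from zero, so a second moment suffices.

The contributions of this note are: 1) a short, self-contained proof of the theorem, given in full in Appendix B.1; 2) an improvement of its bound from 0.40 to 0.46; 3) extensions, by the same proof, to symmetric noise, to LayerNorm with per-token statistics, and to every dimension in the LayerNorm corollary.

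## 2 Challenges in Normalization

### 2.1 Token shift

Let $\boldsymbol\mu_x,\boldsymbol\mu_y\in\mathbb R^D$ be mean vectors. Let $\boldsymbol\sigma_x,\boldsymbol\sigma_y$ be vectors of standard deviations, with positive entries so that normalization is defined. The product $\circ$, and squares and quotients of vectors, are taken entrywise. Put

$$
m=\boldsymbol\mu_x^\top\boldsymbol\mu_y,\qquad
a=\|\boldsymbol\sigma_x\circ\boldsymbol\sigma_y\|_2,\qquad
b=\|\boldsymbol\sigma_y\circ\boldsymbol\mu_x\|_2,\qquad
c=\|\boldsymbol\sigma_x\circ\boldsymbol\mu_y\|_2 .
$$

In this notation, the hypothesis of [3, Theorem 2.1] is

$$
|m|\ge 12\big(a+\|\boldsymbol\sigma_x\circ\boldsymbol\sigma_y\|_\infty\big)
+5\big(b+c+\|\boldsymbol\sigma_y\circ\boldsymbol\mu_x\|_\infty+\|\boldsymbol\sigma_x\circ\boldsymbol\mu_y\|_\infty\big).
\tag{1}
$$

**Theorem 2.1 (Centering flips the sign with probability at least 46%).** *Let $\mathbf x\sim\mathcal N(\boldsymbol\mu_x,\operatorname{diag}(\boldsymbol\sigma_x^2))$ and $\mathbf y\sim\mathcal N(\boldsymbol\mu_y,\operatorname{diag}(\boldsymbol\sigma_y^2))$ be independent. Set $\tilde{\mathbf x}=(\mathbf x-\boldsymbol\mu_x)/\boldsymbol\sigma_x$ and $\tilde{\mathbf y}=(\mathbf y-\boldsymbol\mu_y)/\boldsymbol\sigma_y$. If $m\ne0$, then*

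$$
\Pr\big(\operatorname{sgn}(\mathbf x^\top\mathbf y)\ne\operatorname{sgn}(\tilde{\mathbf x}^\top\tilde{\mathbf y})\big)\ \ge\ \frac12-\frac{a^2+b^2+c^2}{m^2}.
\tag{2}
$$

*In particular, condition (1) implies that this probability is at least $0.46$.*

The last assertion, with $0.40$ in place of $0.46$, is the theorem of [3].

**Remark 2.2.** The $\ell^\infty$ terms in (1) are not needed. By (2), the bound $0.40$ already holds when $m^2\ge10(a^2+b^2+c^2)$. Appendix A specializes (2) to means and variances shared across features.

### 2.2 The tail estimate

The main task in [3] is to show that $\mathbf x^\top\mathbf y$ rarely differs in sign from its mean $m$. There, each centered product $x_iy_i-\mathbb E[x_iy_i]$ is split into two parts. The $\psi_1$ norm of each part is bounded using a product inequality and a lemma on $\psi_2$ norms of Gaussians. These bounds are collected in $\ell^2$ and in $\ell^\infty$, inserted into Bernstein's inequality with explicit constants, and compared with (1). The proof given here needs none of these steps.

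## 3 Methodology

### 3.1 Theoretical foundation

Write $S=\mathbf x^\top\mathbf y$ and $T=\tilde{\mathbf x}^\top\tilde{\mathbf y}$. Their signs differ whenever $mT\le0<mS$. The bound (2) is therefore the difference of two estimates:

$$
\Pr(mT\le0)\ge\frac12,
\qquad
\Pr(mS\le0)\le\frac{\operatorname{Var}S}{m^2}=\frac{a^2+b^2+c^2}{m^2}.
$$

The first comes from reflecting $\mathbf x$ through its mean, and the second is Chebyshev's inequality. Both are proved in Appendix B.1.

### 3.2 Relaxing the assumptions

The argument uses only independence, symmetry and two moments. It therefore also gives the following statement, in which $\operatorname{sgn}0=0$ (see Appendix B.2).

**Proposition 3.1 (Symmetry and finite variance suffice).** *Let the $2D$ coordinates of $\mathbf x$ and $\mathbf y$ be independent, with the means and standard deviations of Section 2.1. Suppose that $\mathbf x$ and $2\boldsymbol\mu_x-\mathbf x$ have the same law. Let $f,g:\mathbb R^D\to\mathbb R^D$ be measurable, with*

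$$
f(2\boldsymbol\mu_x-\mathbf u)=-f(\mathbf u)\qquad\text{for all }\mathbf u\in\mathbb R^D.
\tag{3}
$$

*Then both conclusions of Theorem 2.1 hold for $\tilde{\mathbf x}=f(\mathbf x)$ and $\tilde{\mathbf y}=g(\mathbf y)$.*

**Remark 3.2.** Theorem 2.1 normalizes by population statistics, whereas LayerNorm in practice uses the statistics of the token itself. Without a learned bias, it is the map

$$
\operatorname{LN}(\mathbf u)=\boldsymbol\gamma\circ\frac{\mathbf P\mathbf u}{\sqrt{\|\mathbf P\mathbf u\|_2^2/D+\varepsilon}},
\qquad \mathbf P=\mathbf I-\tfrac1D\mathbf 1\mathbf 1^\top,
$$

with gain $\boldsymbol\gamma\in\mathbb R^D$ and $\varepsilon>0$. If $\boldsymbol\mu_x$ is a multiple of $\mathbf 1$, then $\mathbf P(2\boldsymbol\mu_x-\mathbf u)=-\mathbf P\mathbf u$. Hence (3) holds, and Proposition 3.1 applies with $f=g=\operatorname{LN}$.

## 4 Discussion

### 4.1 Related work

**Token shift**: The closest work is [3]. The statement and its reduction to a tail bound, by symmetry and a union bound, are due to its authors, and we keep that reduction. Their proof also computes $\operatorname{Var}S$, but bounds the tail by tools from [4, 5] instead. The new step here is to use the variance for that bound, which makes the remaining estimates and both auxiliary lemmas unnecessary.

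**Moments of products**: The variance formula is classical. See Goodman [6] for scalar products of random variables and Brown and Rutemiller [7] for inner products of random vectors. Combining such formulas with Chebyshev's inequality is standard, and we claim no novelty for the technique.

**Sign changes under other maps**: Tadić, Becker and Neville [8] compute the probability that a Gaussian random projection changes the sign of a dot product. In their setting the vectors are fixed and the map is random.

## 5 Limitations

- **Constants**: We do not claim that $0.46$ is optimal. Exponential bounds are stronger than Chebyshev's inequality when $|m|$ is a very large multiple of the standard deviation.
- **Model**: As in [3], the tokens are independent and have independent coordinates. Tokens in a trained network need not satisfy this.
- **Scope**: We do not reprove the other two theorems of [3]. Its Theorem 3.1 is a chain-rule computation. Its Theorem 3.2, an entropy lower bound, fails as stated. In the notation of [3], take $k=\frac12$ and $L=100$, with fifty tokens equal to some $\mathbf v\ne\mathbf 0$ and fifty equal to $-\mathbf v$. Each attention row has fifty logits $1$ and fifty logits $-1$. Its entropy is below the asserted bound:

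$$
\log\big(50(1+e^2)\big)-\frac{2e^2}{1+e^2}\approx4.28
\quad<\quad
\log(99+e^2)-\frac{2e^2}{99+e^2}\approx4.53 .
$$

## 6 Conclusion

Under the hypothesis of [3], the original dot product has the sign of $m$ with probability at least 96%. The normalized dot product has that sign with probability at most 50%. The two signs therefore differ with probability at least 46%.

## Appendix A: Dependence on the Dimension

Corollary A.1 of [3] treats means and variances shared across features. Its proof gives a flip probability of at least $0.40$ when both mean-to-deviation ratios are at least $6D^{-1/4}$ and $D\ge77$. Inequality (2) removes the restriction on $D$.

**Corollary A.1.** *In Theorem 2.1, let $\boldsymbol\mu_x=\mu_x\mathbf 1$, $\boldsymbol\mu_y=\mu_y\mathbf 1$, $\boldsymbol\sigma_x=\sigma_x\mathbf 1$ and $\boldsymbol\sigma_y=\sigma_y\mathbf 1$. Suppose that $r_x=|\mu_x|/\sigma_x$ and $r_y=|\mu_y|/\sigma_y$ are both at least $\kappa D^{-1/4}$, where $\kappa>0$. Then the flip probability is at least*

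$$
\frac12-\frac1{\kappa^4}-\frac{2}{\kappa^2\sqrt D}.
$$

*For $\kappa=6$, this exceeds $0.44$ for every $D\ge1$.*

*Proof of Corollary A.1.* Here $m^2=D^2\mu_x^2\mu_y^2>0$ and $a^2+b^2+c^2=D(\sigma_x^2\sigma_y^2+\sigma_y^2\mu_x^2+\sigma_x^2\mu_y^2)$. Hence

$$
\frac{a^2+b^2+c^2}{m^2}
=\frac1D\left(\frac1{r_x^2r_y^2}+\frac1{r_y^2}+\frac1{r_x^2}\right)
\le\frac1{\kappa^4}+\frac2{\kappa^2\sqrt D}.
$$

For $\kappa=6$, the right side is at most $73/1296<0.06$. Now apply (2). ∎

## Appendix B: Proofs

### B.1 Proof of Theorem 2.1

Let $S=\mathbf x^\top\mathbf y$ and $T=\tilde{\mathbf x}^\top\tilde{\mathbf y}$. Replacing $\mathbf x$ by $2\boldsymbol\mu_x-\mathbf x$ preserves the law of $(\mathbf x,\mathbf y)$ and turns $T$ into $-T$. Hence $\Pr(mT\le0)\ge\frac12$.

The products $x_iy_i$ are independent and each has independent factors, so $\mathbb ES=m$ and

$$
\mathbb E(S-m)^2=\sum_{i=1}^D\Big[(\mu_{x,i}^2+\sigma_{x,i}^2)(\mu_{y,i}^2+\sigma_{y,i}^2)-\mu_{x,i}^2\mu_{y,i}^2\Big]=a^2+b^2+c^2 .
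$$

On the event $mS\le0$ we have $(S-m)^2\ge m^2$. Thus $m^2\Pr(mS\le0)\le a^2+b^2+c^2$.

The signs of $S$ and $T$ differ whenever $mT\le0<mS$. Therefore

$$
\Pr(\operatorname{sgn}S\ne\operatorname{sgn}T)\ \ge\ \Pr(mT\le0)-\Pr(mS\le0)\ \ge\ \frac12-\frac{a^2+b^2+c^2}{m^2},
$$

which is (2). Finally, (1) gives $|m|\ge5(a+b+c)>0$. So $m^2\ge25(a^2+b^2+c^2)$, and the right side is at least $\frac12-\frac1{25}=0.46$. ∎

### B.2 Proof of Proposition 3.1

By symmetry and independence, the replacement $\mathbf x\mapsto2\boldsymbol\mu_x-\mathbf x$ preserves the law of $(\mathbf x,\mathbf y)$. By (3), it turns $T=f(\mathbf x)^\top g(\mathbf y)$ into $-T$. Hence $\Pr(mT\le0)\ge\frac12$. The rest of Appendix B.1 uses only the independence, means and variances of the coordinates, and applies unchanged. ∎
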